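# POLICY ITERATION FOR BIAS OPTIMALITY IN MULTICHAIN MARKOV DECISION PROCESSES WITH ARBITRARY ACTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Policy iteration is known to reach a bias-optimal policy of a multichain Markov decision process (MDP) when there are finitely many actions. We drop this assumption and bound the number of iterations in terms of the number $M$ of states and the accuracy $\varepsilon$ alone. Given a gain-optimal policy and a solution of the multichain optimality inequalities, our algorithm finds a gain-optimal policy whose bias is optimal to relative accuracy $\varepsilon$ in $O(M^2\log M+M\log(1/\varepsilon))$ iterations. Each iteration optimizes one ratio of affine functions at each state and then updates the policy over the finitely many actions seen so far. The same bound holds for the gain, from any initial policy. No compactness, continuity or recurrence condition is used. Two lower bounds show that neither the ratios nor the initial solution can be dispensed with.

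**Keywords:** Markov decision processes, Bias optimal, Policy iteration, Infinite action sets

## 1. INTRODUCTION

This paper builds on (Cao & Zhang, 2005), where a bias difference formula is used to prove that policy iteration, started from a gain-optimal policy of a finite multichain MDP, stops at a bias-optimal policy. That proof counts policies. Its bound grows with the number of actions, and it does not apply to infinite action sets.

With infinitely many actions, positive transition probabilities can be arbitrarily small, recurrent classes can change in the limit, and optimal policies need not exist. Even for the gain, and even with compact action sets, standard multichain policy iteration can converge to a wrong value (Dekker, 1987).

Finite models are well understood. Optimality of every order is treated in (Veinott, 1966; Veinott, 1969; Cao & Zhang, 2008). These problems reduce to linear programs (Denardo, 1970; O'Sullivan & Veinott, 2017), for which a strongly polynomial algorithm is now available (OpenAI, 2026). Asadi et al. (2026) approximate the values of finite stochastic games in time polynomial in the input length and the double logarithm of the horizon. All of these results require a finite list of actions.

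For compact action sets, convergence of the gain under policy iteration is known in the unichain case (Hordijk & Puterman, 1987; Golubin, 2003). In the multichain case, Schweitzer (1985) determined when the optimality equations are solvable, and Leizarowitz (2003) gave a decomposition method for gain-optimal policies. Convergent methods for the gain also arise in robust control (Grand-Clément et al., 2023; Wang & Atia, 2026), with guarantees that are asymptotic or depend on the model. We know of no earlier bound for arbitrary action sets, for the gain or the bias, that depends only on the number of states and the accuracy.

This paper makes three contributions. First, it gives a policy iteration with memory that reaches relative accuracy $\varepsilon$ in the bias after $O(M^2\log M+M\log(1/\varepsilon))$ iterations, for arbitrary action sets (Theorem 3). The result extends to biases of every order. Second, the same algorithm solves the gain problem within the same bound, even if the optimality equations have no solution. Third, no such bound is possible if the ratio step is replaced by the usual linear improvement step, or if only a gain-optimal policy is given (Theorem 4).

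The main new tool is a recursion for return costs that fixes the scale of the problem in at most $M$ rounds. The other tools are classical. We split the bias problem into a recurrent part and a stopping part as in (Denardo, 1970), and decompose the state space as in (Bather, 1973). We also use the centroid method (Levin, 1965; Newman, 1965) and adversary arguments in the manner of (Nemirovski & Yudin, 1983).

Section 2 describes the model. Section 3 writes the bias difference as a nonnegative loss, and Section 4 studies return costs. Section 5 gives the algorithm and the main theorem. Section 6 treats ergodic models, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. FUNDAMENTAL THEORY

Let $S=\{1,\dots,M\}$ with $M\ge2$. State $i$ has a nonempty action set $A_i$, and these sets are disjoint. Action $a$ has reward $r_a$ and transition probabilities $p_a(j)$. We assume only that the rewards are bounded.

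Write $p_av=\sum_jp_a(j)v(j)$ and $\operatorname{sp}(v)=\max v-\min v$. Inequalities, suprema and the addition of scalars are componentwise.

Policies are stationary and deterministic. Policy $d$ has transition matrix $P_d$, Cesàro limit $P_d^*$ and reward vector $r_d$. With $Z_d=(I-P_d+P_d^*)^{-1}$, its *gain* and *bias* are

$$\eta_d=P_d^*r_d,\qquad g_d=Z_d(r_d-\eta_d).$$

We use the identities $P_d\eta_d=\eta_d$, $P_d^*g_d=0$ and $Z_d(I-P_d)=I-P_d^*$ (Puterman, 1994, Appendix A).

Let $\eta^*=\sup_d\eta_d$. A policy is *gain optimal* if $\eta_d=\eta^*$. If such policies exist, let $g^*$ be the supremum of their biases. A gain-optimal policy with bias $g^*$ is *bias optimal*. We need the following known result.

**Theorem 1** (Veinott, 1966; Cao & Zhang, 2005). Let $F$ be a finite set of actions, with at least one at each state. The model restricted to $F$ has a bias-optimal policy $d_F$, which policy iteration finds in finitely many steps. Its gain $\eta_F$ and bias $g_F$ satisfy, for $a\in F\cap A_i$,

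$$p_a\eta_F\le\eta_F(i),\tag{1}$$

$$r_a+p_ag_F\le\eta_F(i)+g_F(i)\quad\text{whenever }p_a\eta_F=\eta_F(i).\tag{2}$$

We next specify how the action sets are accessed. A function of $a$ is *affine* if it is affine in $(r_a,p_a)$. A *face* of $A_i$ is either $A_i$ itself or the possibly empty set of minimizers of an affine function over a face. A *one-state problem* asks for

$$\inf\{\varphi(a)/\psi(a):a\in A',\ \psi(a)>0\},\tag{3}$$

where $A'$ is a face of $A_i$, the functions $\varphi,\psi$ are affine, and $\inf\emptyset=\infty$. The solver returns the infimum. If we then name a larger number, it returns an action whose ratio is below that number.

The problem is *linear* if $\psi\equiv1$. The usual improvement step consists of linear problems. For a finite list of actions, (3) takes one pass through the list, just as a linear problem does. A *sweep* consists of at most one problem (3) at each state.

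## 3. BIAS DIFFERENCE

Suppose that $d_0$ is gain optimal. Applying (1) to the actions of $d_0$ together with any $a\in A_i$ gives $p_a\eta^*\le\eta^*(i)$. Hence

$$B_i=\{a\in A_i:p_a\eta^*=\eta^*(i)\}$$

is a face, and it contains $d_0(i)$. We call $h$ an *upper potential* if

$$s_a:=\eta^*(i)+h(i)-r_a-p_ah\ge0\quad\text{for all }i\in S,\ a\in B_i.\tag{4}$$

This is the inequality form of the second multichain optimality equation. In a finite model, policy iteration for the gain produces such an $h$ along with $d_0$.

**Lemma 1.** Let $h$ be an upper potential. A policy $d$ is gain optimal if and only if $d(i)\in B_i$ for all $i$ and $s_d$ vanishes on the recurrent states of $d$. In that case

$$h-g_d=\sum_{k\ge0}P_d^ks_d+P_d^*h.\tag{5}$$

*Proof.* If $\eta_d=\eta^*$, then $P_d\eta^*=\eta^*$, so $d$ uses only the sets $B_i$. For any policy using these sets,

$$r_d=\eta^*+(I-P_d)h-s_d,$$

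and therefore $\eta_d=\eta^*-P_d^*s_d$. This proves the equivalence.

If $s_d$ vanishes on the recurrent states, then $y=\sum_kP_d^ks_d$ converges, $(I-P_d)y=s_d$ and $P_d^*y=0$. Thus $Z_ds_d=y$, and $g_d=(I-P_d^*)h-y$. □

An upper potential exists exactly when the bias problem has a finite value. For compact models this is essentially the criterion of (Schweitzer, 1985).

**Lemma 2.** An upper potential exists if and only if $g^*$ is finite. In that case $g^*$ is an upper potential, and so is the limit of

$$h_0=g_{d_0},\qquad h_{k+1}(i)=\sup_{a\in B_i}\{r_a-\eta^*(i)+p_ah_k\}.$$

*Proof.* If $h$ is an upper potential, (5) gives $g^*\le\operatorname{sp}(h)$.

Conversely, let $g^*$ be finite, $a\in B_i$ and $\theta>0$. Choose a finite $F$ containing $a$ and, for each $j$, the actions of a gain-optimal policy whose bias at $j$ exceeds $g^*(j)-\theta$. Then $\eta_F=\eta^*$ and $g^*-\theta\le g_F\le g^*$. Applying (2) and letting $\theta\to0$ shows that $g^*$ satisfies (4).

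Finally, $h_0\le h_1$ because $d_0(i)\in B_i$. By induction, $h_k\le h_{k+1}\le g^*$. So the limit exists, and it satisfies (4) for each fixed $a$. □

We now put the gain and bias problems in a common form. Each has a scale $\Lambda$, running costs $c_a\ge0$ and long-run costs $b_a\in[0,1]$.

*Bias problem.* We are given a gain-optimal $d_0$ and an upper potential $h$. For $a\in B_i$, put

$$\Lambda=\operatorname{sp}(h)+\operatorname{sp}(g_{d_0}),\qquad c_a=\frac{s_a}{\Lambda},\qquad b_a=\frac{h(i)-\min h}{\Lambda}.$$

*Gain problem.* We are given any policy $d_0$. In this problem $B_i$ stands for all of $A_i$, and

$$\Lambda=\sup r-\inf r,\qquad c_a=0,\qquad b_a=\frac{\sup r-r_a}{\Lambda}.$$

If $\Lambda=0$, then $d_0$ is already optimal (by (5) in the bias problem). We therefore assume $\Lambda>0$.

Call $d$ *admissible* if it uses only the sets $B_i$ and $c_d$ vanishes on its recurrent states. Its *loss* is

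$$J_d=\sum_{k\ge0}P_d^kc_d+P_d^*b_d.$$

In the gain problem every policy is admissible, and $\Lambda J_d=\sup r-\eta_d$. In the bias problem, Lemma 1 shows that the admissible policies are the gain-optimal ones, and that $\Lambda J_d=h-\min h-g_d$.

**Lemma 3.** In both problems $J_{d_0}\le1$. Let $F\subseteq\bigcup_iB_i$ be finite and contain the actions of $d_0$. Then $d_F$ is admissible, its loss $J_F$ is the least among admissible policies using $F$, and

$$J_F(i)\le c_a+p_aJ_F\quad\text{for }a\in F\cap B_i.\tag{6}$$

*Proof.* The bound $J_{d_0}\le1$ is clear in the gain problem. In the bias problem, $P_{d_0}^*g_{d_0}=0$ gives $\max g_{d_0}\ge0$. Hence $-g_{d_0}\le\operatorname{sp}(g_{d_0})$, and the bound follows. The other assertions follow from Theorem 1. In particular, (6) is (1) in the gain problem and (2) in the bias problem. □

## 4. RETURN COSTS

The algorithm is built on the following *flow problem*. There are $n$ nodes, and node $i$ has an arbitrary action set $E_i$. An action $a\in E_i$ has a cost $c_a\ge0$, a duration $t_a\ge0$ and rates $q_{aj}\ge0$, with $q_{ai}=0$. We assume that the directed graph with an edge $i\to j$ whenever $q_{aj}>0$ for some $a\in E_i$ is strongly connected. In this section, one-state problems use functions that are affine in $(c_a,t_a,q_a)$.

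Put $E=\bigcup_iE_i$ and

$$\Delta_av=\sum_jq_{aj}(v_j-v_i)\qquad(a\in E_i).$$

A *flow* is a finitely supported vector $x\ge0$ on $E$ for which the numbers $f_{ij}=\sum_{a\in E_i}x_aq_{aj}$ satisfy $\sum_jf_{ij}=\sum_jf_{ji}$ at every node. Equivalently, $\sum_ax_a\Delta_av=0$ for all $v$. For $F\subseteq E$, let

$$\lambda(F)=\inf\{c\cdot x:\ x\text{ is a flow supported on }F,\ t\cdot x=1\}.$$

For finite $F$, linear programming duality gives

$$\lambda(F)=\sup\{\lambda:\ \text{some }v\text{ satisfies }c_a+\Delta_av\ge\lambda t_a\text{ for all }a\in F\}.\tag{7}$$

The program in (7) is feasible at $v=0$, $\lambda=0$. The value $\infty$ is allowed.

The differences $v_i-v_j$ in (7) can have unrelated orders of magnitude. We find these magnitudes by a recursion. Set $L_0=0$. For $k=1,\dots,n-1$ and $i\ne j$, define

$$\ell_k(i,j)=\inf_{a\in E_i,\ q_{aj}>0}\ \frac{c_a+\sum_mq_{am}L_{k-1}(m,i)}{q_{aj}},\tag{8}$$

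and let $L_k$ be the shortest-path distance for the edge lengths $\ell_k$. The ratio in (8) charges an action for its own cost and for returning to $i$ afterwards, per unit of rate into $j$.

The distances are finite by strong connectivity. By induction, $\ell_k$ and $L_k$ are nondecreasing in $k$. Put

$$L=L_{n-1},\qquad \rho(i,j)=L(i,j)+L(j,i),\qquad \omega_a=\sum_jq_{aj}\rho(i,j)\quad(a\in E_i).$$

Computing $L$ takes $(n-1)^2$ sweeps. The next two lemmas show that $L$ is neither too large nor too small.

**Lemma 4.** With $K=(n^2+1)^n$, every flow satisfies $\omega\cdot x\le K\,c\cdot x$.

*Proof.* Let $W_k=\sum_{i,j}f_{ij}[L_k(i,j)+L_k(j,i)]$. Bound $\ell_k(i,j)$ by the ratio of action $a$ in (8), multiply by $x_aq_{aj}$, and sum. This gives

$$\sum_{f_{ij}>0}f_{ij}\ell_k(i,j)\le n\,(c\cdot x+W_{k-1}).$$

Decompose $f$ into a nonnegative combination of simple directed cycles. For each edge $(i,j)$ of a cycle, $L_k(i,j)+L_k(j,i)$ is at most the $\ell_k$-length of that cycle. A cycle has at most $n$ edges, so

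$$W_k\le n\sum_{f_{ij}>0}f_{ij}\ell_k(i,j)\le n^2(c\cdot x+W_{k-1}).$$

Hence $c\cdot x+W_k\le(n^2+1)(c\cdot x+W_{k-1})$. The lemma follows from $W_0=0$ and $W_{n-1}=\omega\cdot x$. □

**Lemma 5.** For any $\theta>0$, a further $(n-1)^2$ sweeps produce a finite set $F_\theta\subseteq E$ with the following property. If $c_a+\Delta_av\ge0$ for all $a\in F_\theta$, then

$$v_i-v_j\le L(i,j)+\theta\quad\text{for all }i,j.\tag{9}$$

*Proof.* The case $n=1$ is trivial. Otherwise set $\theta_{n-1}=\theta$, and do the following for $k=n-1,\dots,1$.

For each pair with $\ell_k(i,j)<\infty$, obtain an action $a_k(i,j)$ whose ratio in (8) is below $\ell_k(i,j)+\theta_k/(2n)$. Then choose $\theta_{k-1}\in(0,\theta_k]$ so small that

$$\theta_{k-1}\frac{\sum_mq_{am}}{q_{aj}}\le\frac{\theta_k}{2n}\quad\text{for each of the actions }a=a_k(i,j).$$

Let $F_\theta$ consist of all the actions obtained.

Let $v$ satisfy the hypothesis, and relabel the nodes so that $v_1\ge\dots\ge v_n$. We prove by induction on $k\le n-1$ that

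$$v_k-v_j\le\ell_k(k,j)+\theta_k/n\quad\text{for all }j\ne k.\tag{10}$$

Assume (10) for all smaller indices. We first show that

$$v_m-v_k\le L_{k-1}(m,k)+\theta_{k-1}\quad\text{for all }m.\tag{11}$$

This is clear for $m\ge k$. For $m<k$, take a simple $\ell_{k-1}$-shortest path from $m$ to $k$, and let $m'$ be its first node with label at least $k$. Each edge $(i,j)$ traversed before reaching $m'$ has $i\le k-1$. By the induction hypothesis and monotonicity, such an edge satisfies

$$v_i-v_j\le\ell_{k-1}(i,j)+\theta_{k-1}/n.$$

Summing over these edges and using $v_{m'}\le v_k$ proves (11).

Now suppose $\ell_k(k,j)<\infty$, and let $a=a_k(k,j)$. The hypothesis on $v$ and (11) give

$$q_{aj}(v_k-v_j)\le c_a+\sum_{m\ne j}q_{am}(v_m-v_k)\le c_a+\sum_mq_{am}\big[L_{k-1}(m,k)+\theta_{k-1}\big].$$

Dividing by $q_{aj}$ proves (10).

To obtain (9), follow a simple $\ell_{n-1}$-shortest path from $i$ to $j$ until it first meets $j$ or $n$. Sum (10) along this part of the path, and use monotonicity and $v_n\le v_j$. □

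With the scale known, a cutting-plane search has a length that does not depend on the data. We use the theorem of (Grünbaum, 1960): a closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Theorem 2.** Suppose that $\lambda(E)\le2$ and $0<\varepsilon\le1$. A finite set $F$ with $\lambda(F)\le\lambda(E)+\varepsilon$ can be found in at most

$$T(n,\varepsilon)=2(n-1)^2+\lceil3n\ln(8K/\varepsilon)\rceil$$

sweeps.

*Proof.* Compute $L$. Put $\gamma=\varepsilon/4$, $\delta=\gamma/(2K)$ and

$$Q=\{v:\ v_1=0,\ |v_i-v_j|\le\rho(i,j)\text{ for all }i,j\}.$$

Start with the polytope $\Omega=Q\times[0,3]$. Volumes are taken in its linear span, whose dimension is at most $n$. Define

$$\sigma_a(v,\lambda)=c_a+\delta\omega_a+\Delta_av-\lambda t_a.$$

At the centroid $(\hat v,\hat\lambda)$ of the current polytope, use one sweep to minimize $\sigma_a(\hat v,\hat\lambda)$ at every node.

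(i) If some infimum is negative, store an action $a$ with $\sigma_a(\hat v,\hat\lambda)<0$, and intersect the polytope with $\{\sigma_a\ge0\}$.

(ii) Otherwise, intersect the polytope with $\{\lambda\ge\hat\lambda\}$.

Repeat this $\lceil3n\ln(1/\delta)\rceil$ times, stopping early if the volume becomes zero. By Grünbaum's theorem, the final volume is less than $\delta^n\operatorname{vol}\Omega$. Let $G$ be the set of stored actions.

In case (ii), sum the inequalities $\sigma_a(\hat v,\hat\lambda)\ge0$ against any flow with $t\cdot x=1$. Lemma 4 gives $\hat\lambda\le(1+\delta K)\,c\cdot x$. Taking the infimum over $x$ yields

$$\hat\lambda\le\lambda(E)+\gamma.\tag{12}$$

Let $\mu(\theta)$ be the value of the finite linear program

$$\text{maximize }\lambda\quad\text{subject to (9) and }\ c_a+\Delta_av\ge\lambda t_a\ \ (a\in G).$$

We claim that $\mu(0)\le\bar\lambda:=\lambda(E)+3\gamma$. If not, some $(\bar v,\bar\lambda)$ is feasible for $\theta=0$, because $t\ge0$. After adding a constant to $\bar v$, we have $\bar v\in Q$. Consider

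$$Y=\big((1-\delta)\bar v+\delta Q\big)\times[\lambda(E)+\gamma,\ \lambda(E)+2\gamma]\subseteq\Omega.$$

By (12), the cuts of type (ii) keep all of $Y$.

For $u\in Q$ we have $\Delta_au\ge-\omega_a$. Also $(1-\delta)\bar\lambda\ge\bar\lambda-3\delta\ge\lambda(E)+2\gamma$. Therefore, for $a\in G$ and $(v,\lambda)\in Y$,

$$\sigma_a(v,\lambda)\ge c_a+(1-\delta)(\bar\lambda t_a-c_a)-\lambda t_a\ge0.$$

So the cuts of type (i) also keep $Y$. But

$$\operatorname{vol}Y\ge\delta^{n-1}(\gamma/3)\operatorname{vol}\Omega\ge\delta^n\operatorname{vol}\Omega,$$

which contradicts the bound on the final volume. This proves the claim.

The program for $\mu(0)$ is thus feasible and bounded. Compute an optimal dual solution, and let $H$ be the sum of its multipliers for the constraints (9). Weak duality gives $\mu(\theta)\le\mu(0)+H\theta$.

Apply Lemma 5 with $\theta=\gamma/(1+H)$, and put $F=G\cup F_\theta$. Every pair $(v,\lambda)$ with $\lambda\ge0$ that is feasible in (7) then satisfies (9). Hence $\lambda(F)\le\mu(\theta)\le\lambda(E)+4\gamma$. □

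## 5. POLICY ITERATION ALGORITHM

The algorithm keeps a finite store $F$ of actions. An *iteration* is one sweep, which may add actions to $F$, followed by an update of the current policy to $d_F$ as in Theorem 1. Unlike the standard algorithm, it does not test the action sets against the bias of the current policy. It tests them against the return costs and centroids of Section 4.

For either problem of Section 3, the *Policy Iteration Algorithm with Return Costs* is as follows.

1. (Initialization) Store the actions of $d_0$, and put $\varepsilon_1=\varepsilon/(2M)$.

2. (Decomposition) Start with the partition $\{S\}$. Call $a\in B_i$ *internal* if $c_a=0$ and $p_a$ is supported on the block containing $i$. Draw an edge $i\to j$ if some internal action at $i$ has $p_a(j)>0$; loops are allowed. Replace the partition by the strongly connected components, and repeat until it no longer changes. Store one internal action for each edge of the last graph. Call a final block *active* if it contains an edge.

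3. (Recurrent part) For each active block $U$, form the flow problem on $U$ with the internal actions, costs $b_a$, durations $1$, and rates $p_a(j)$ for $j\ne i$. Apply Theorem 2 with accuracy $\varepsilon_1$, and store the resulting actions. Let $\kappa_U$ be the least long-run average of $b$ attainable on $U$ with the stored internal actions.

4. (Transient part) Form a flow problem on $S\cup\{0\}$ with three kinds of actions:
   - each $a\in B_i$, with cost $c_a$, duration $0$, and rates $p_a(j)$ for $j\ne i$;
   - at each state of an active block $U$, an auxiliary action with cost $\kappa_U$, duration $0$, and rate $1$ into node $0$;
   - at node $0$, an auxiliary action with cost $0$, duration $1$, and rate $1/M$ into each state.

   Apply Theorem 2 with accuracy $\varepsilon_1$, and store the resulting actions other than the auxiliary ones.

5. Stop and return $d_F$.

**Theorem 3.** Let the action sets be arbitrary and let $0<\varepsilon\le1$. The algorithm stops after at most

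$$M(M+1)+2\,T\!\left(M+1,\frac{\varepsilon}{2M}\right)=O\!\left(M^2\log M+M\log\frac1\varepsilon\right)$$

iterations. Let $d$ be the policy returned.

(a) In the gain problem, the gains of the successive policies are nondecreasing, and
$$\eta_d\ge\eta^*-\varepsilon\,(\sup r-\inf r).$$

(b) In the bias problem, all the successive policies are gain optimal, their biases are nondecreasing, and
$$g_d\ge g^*-\varepsilon\,\big(\operatorname{sp}(h)+\operatorname{sp}(g_{d_0})\big).$$

*Proof.* The store only grows. By Lemma 3, the successive policies are admissible and their losses are nonincreasing. It remains to count the sweeps and to prove that the final store satisfies $J_F\le J_\pi+\varepsilon$ for every admissible policy $\pi$.

*Step 2.* Each round except the last refines the partition, so there are at most $M$ rounds. The internal actions at $i\in U$ are the zeros in $B_i$ of the nonnegative affine function $c_a+\sum_{j\notin U}p_a(j)$. One linear problem finds its infimum. If the infimum is positive, there is no internal action. If it is zero, the internal actions form a face, and $M$ further linear problems find the edges leaving $i$. This step therefore takes at most $M(M+1)$ sweeps.

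By induction on the rounds, each recurrent class of an admissible policy stays inside one block, and the actions used on it stay internal. Each such class thus lies in an active block.

*Step 3.* An active block $U$ is strongly connected, and each of its states has a stored internal action. The stationary distribution of any recurrent class formed by internal actions is a flow of duration $1$. Hence the value $\lambda_U$ of the flow problem is at most $1$, and Theorem 2 applies. The blocks are disjoint, so they can share the same sweeps.

Apply Theorem 1 on $U$ to the stored internal actions with reward $-b$. By (1), the set where the optimal gain is smallest is closed under all these actions. By strong connectivity, the optimal gain is therefore a constant, namely $-\kappa_U$. Inequality (2) then holds for all stored internal actions. Summing it against a flow $x$ of duration $1$ on these actions gives $\kappa_U\le b\cdot x$. Thus $\kappa_U\le\lambda_U+\varepsilon_1$.

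It follows that for every admissible $\pi$, and every $i\in U$ that is recurrent under $\pi$,

$$\kappa_U\le(P_\pi^*b_\pi)(i)+\varepsilon_1.\tag{13}$$

Now use the optimal stored policy on $U$, and $d_0$ outside $U$. The recurrent classes of the resulting policy either lie in $U$ or are recurrent classes of $d_0$. So it is admissible, and its loss on $U$ is $\kappa_U$. By Lemma 3,

$$J_F(i)\le\kappa_U\quad\text{for }i\in U.\tag{14}$$

*Step 4.* The graph is strongly connected, because $d_0$ leads from every state to an active block. The auxiliary actions are known, so they require no extra sweeps.

Let $F'\subseteq\bigcup_iB_i$ be finite, and let $\lambda(F')$ denote the value of the flow problem on $F'$ together with the auxiliary actions. By (7), with the coordinate at node $0$ set to zero, $\lambda(F')$ is the supremum of $\frac1M\sum_iu(i)$ subject to

$$u(i)\le c_a+p_au\ \ (a\in F'\cap B_i),\qquad u(i)\le\kappa_U\ \ (i\in U,\ U\text{ active}).\tag{15}$$

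Let $u$ satisfy (15), and let $\pi$ be an admissible policy using $F'$. Iterating $u\le c_\pi+P_\pi u$ and taking Cesàro averages gives

$$u\le\sum_{k\ge0}P_\pi^kc_\pi+P_\pi^*u.$$

By (13) and (15), $P_\pi^*u\le P_\pi^*b_\pi+\varepsilon_1$. Hence

$$u\le J_\pi+\varepsilon_1.\tag{16}$$

Taking $\pi=d_0$ shows that the full flow problem has value at most $1+\varepsilon_1\le2$. So Theorem 2 applies, and the bound on the number of sweeps follows.

*Accuracy.* Let $F$ be the final store and $\pi$ any admissible policy. Let $F'$ consist of $F$ and the actions of $\pi$, and let $u$ attain $\lambda(F')$ in (15). By (6) and (14), the vector $J_F$ satisfies (15) for the set $F$. Theorem 2 now gives

$$\frac1M\sum_iJ_F(i)\le\lambda(F)\le\lambda(F')+\varepsilon_1=\frac1M\sum_iu(i)+\varepsilon_1.$$

Put $z=J_F+\varepsilon_1-u$. The components of $z$ have mean at most $2\varepsilon_1$. They are nonnegative by (16) applied to $d_F$. Therefore $z\le2M\varepsilon_1=\varepsilon$. Applying (16) to $\pi$, we obtain

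$$J_F=z+u-\varepsilon_1\le J_\pi+\varepsilon.\qquad\square$$

In a finite model, the policy in part (b) is exactly bias optimal as soon as $\varepsilon\Lambda$ is smaller than every nonzero value of $\|g^*-g_\pi\|_\infty$ over gain-optimal $\pi$.

In a general model, run the algorithm with $\varepsilon=2^{-2^k}$ for $k=0,1,\dots$, keeping the store. After $N$ iterations the error is at most $\Lambda e^{-cN/M}$, where $c>0$ is an absolute constant, once $N$ exceeds a threshold depending only on $M$. In particular, the gains converge geometrically in every model with bounded rewards.

The theorem extends to higher orders by the usual nesting of models (Veinott, 1969; Cao & Zhang, 2008). Put $g_d^{(1)}=g_d$ and $g_d^{(k+1)}=-Z_dg_d^{(k)}$. A policy is *optimal of order $k$* if it maximizes $g^{(k)}$ among the policies that are optimal of order $k-1$. Order $0$ means gain optimal.

**Corollary 1.** Suppose that $d_0$ is optimal of order $k-1$. There is a model whose action sets are faces of the $A_i$, whose gain-optimal policies are exactly those optimal of order $k-1$, and in which these policies have bias $g^{(k)}$. Given an upper potential of that model, Theorem 3(b) therefore applies to $g^{(k)}$ with the same number of iterations.

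*Proof.* For $k=1$ use the original model. For $k=2$, take $h=g^*=g_{d_0}$, which is an upper potential by Lemma 2. Every gain-optimal $d$ has $P_d^*g^*\ge P_d^*g_d=0$. By (5), it is bias optimal exactly when $s_d=0$ and $P_d^*g^*=0$.

These are exactly the gain-optimal policies of the model with action sets $\{a\in B_i:s_a=0\}$ and reward $-g^*(i)$. For these policies, the bias of order $m$ in the new model is the bias of order $m+1$ in the original one. Induction completes the proof. □

*Remark.* The bound in Theorem 3 counts sweeps, which are the only access to the action sets. The remaining work concerns $O(M^3\log M+M^2\log(1/\varepsilon))$ stored actions. It consists of shortest paths, linear programs, finite MDPs and centroids.

Exact centroids are expensive, but they can be avoided. Take a minimum spanning tree for $\rho$, and use as coordinates the numbers $(v_i-v_j)/\rho(i,j)$ on its edges of positive length. In these coordinates $Q$ lies between the cubes of radii $1/n$ and $1$. The ellipsoid method (Nemirovski & Yudin, 1983), started from a ball of radius $O(\sqrt n)$ containing $\Omega$, can then use the same cuts, and these still keep $Y$. This multiplies the bound on the number of sweeps by $O(M)$.

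## 6. THE ERGODIC CASE

When every $P_d$ is irreducible, no upper potential has to be supplied.

**Corollary 2.** In an ergodic model, Theorem 3(b) holds for every gain-optimal $d_0$ with $h=g_{d_0}$, and Step 4 may be omitted.

*Proof.* Suppose that $h=g_{d_0}$ gives $s_a<0$ for some $a\in B_i$. Switching $d_0$ to $a$ at state $i$ raises the gain by $-s_a$ times the new stationary probability of $i$. That probability is positive, which contradicts the optimality of $d_0$. Hence $h$ is an upper potential.

The actions of $d_0$ have zero running cost, so $S$ is the only block. Every admissible policy has $c_\pi=0$ and $J_\pi=P_\pi^*b_\pi$. By (13) and (14), $J_F\le J_\pi+\varepsilon_1$ already holds after Step 3. □

## 7. LOWER BOUNDS

Theorem 3(b) uses ratio problems and an upper potential. We now show that a bound depending only on $M$ and $\varepsilon$ is lost if either is withheld, even for finite models.

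**Theorem 4.** Let $N$ be any positive integer. Consider a deterministic method that learns about the action sets only through its input and at most $N$ one-state problems, and then returns a policy $d$. In each case below there are a finite model and correct answers to these problems with the stated outcome.

(a) Suppose that the method is given $d_0$ and $h$ but poses only linear problems. Then, in a three-state model with $\Lambda=1$, we have $g_d(1)<g^*(1)-1/2$.

(b) Suppose that the method may pose any problems (3) but is given only a gain-optimal $d_0$. Then, in a four-state model that has an upper potential with $\Lambda\le7$, either $d$ is not gain optimal or $g_d(1)<g^*(1)-4$.

*Proof.* In each part we add actions while answering, in such a way that all earlier answers remain correct. This yields two nested finite models consistent with all the answers. The method must return a policy of the smaller one, and we show that this policy fails in the larger one.

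(a) State 3 is absorbing with reward zero. An action at state 1 or 2 is a point $(x,y)\ge0$ with $x+y\le1$. It moves to the other of these two states with probability $x$, moves to state 3 with probability $y$, and otherwise stays. Its reward is $0$ at state 1 and $y$ at state 2.

Every policy has gain zero. Initially both action sets contain only the origin, which $d_0$ uses. The vector $h=(1,1,0)$ is an upper potential, and $\Lambda=1$. A policy that uses the origin at either state has $g(1)=0$. A policy whose two actions have positive slopes $y/x$ equal to $\xi_1$ and $\xi_2$ has

$$g(1)=\frac{\xi_2}{\xi_1+\xi_2+\xi_1\xi_2}.\tag{17}$$

We maintain an interval $(\alpha,\beta)$ and a number $\tau>0$ with two properties:

- the nonzero actions have slope at least $\beta$ at state 1 and at most $\alpha$ at state 2;
- adding points with slope in $(\alpha,\beta)$ and length below $\tau$ leaves all earlier answers correct.

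Initially $\beta=1$, $\ln(\beta/\alpha)=4^N\ln1000$ and $\tau=1/2$.

A linear problem over a face minimizes a list of affine functions lexicographically. If all of them are constant in $(x,y)$, added points do not affect the answer. Otherwise let $\varphi$ be the linear part of the first nonconstant one. Split $(\alpha,\beta)$ at $\sqrt{\alpha\beta}$. The function $\xi\mapsto\varphi(1,\xi)$ has no zero in one of the two open halves, and we replace $(\alpha,\beta)$ by that half.

If $\varphi$ is positive there, later points are worse than the origin. If $\varphi$ is negative there, add to the queried state a point $z$ of slope $\sqrt{\alpha\beta}$ and length below $\tau$. Then keep the lower half of the interval if the state is 1, and the upper half if it is 2. Decrease $\tau$ so that all points of length below $\tau$ have $\varphi>\varphi(z)$. In either case, answer the problem for the current action set. Both properties are preserved, and $\ln(\beta/\alpha)$ is divided by at most $4$.

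At the end $\beta/\alpha\ge1000$, so (17) gives $g_d(1)\le1/1000$. Form the larger model by adding short actions with slopes $\xi_1$ and $\xi_2=100\xi_1$ in $(\alpha,\beta)$. By (17), it has $g^*(1)\ge100/102$.

(b) State 4 is absorbing with reward zero. Each of the states $1,2,3$ has an exit action leading to state 4 with reward $-6$, and $d_0$ uses these actions. Every other action at $i$ is a point $(x,r)$ with $0<x<1$. It has reward $r$ and moves to $i+1$ and $i+2$ (modulo 3) with probabilities $x$ and $1-x$. For $u\in(0,1)^3$, let $\Gamma_i$ be the line

$$r=u_i-xu_{i+1}-(1-x)u_{i+2}.$$

Our answers will use only exit actions and rational points, so the method can pose only countably many different problems. For a nonconstant ratio of affine functions on the plane, the lines on which it is constant form a null set of lines. The slope and intercept of $\Gamma_i$ are a surjective linear function of $u$. We can therefore fix $u$ so that every affine function or ratio occurring in these problems, if nonconstant on the plane, is nonconstant on every segment of every $\Gamma_i$.

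Give each of the three states one rational point strictly below its line. We maintain an open disc $O_i$, centred on $\Gamma_i$ and contained in $\{0<x<1\}$, whose points can be added without invalidating earlier answers.

Consider a problem at state $i$. If one of the functions defining its face is nonconstant on the plane, let $\Phi$ be the first such function. Otherwise, shrink $O_i$ so that either $\psi\le0$ or $\psi>0$ throughout it. If $\psi\le0$, points of $O_i$ do not affect the problem. If $\psi>0$, let $\Phi=\varphi/\psi$.

If $\Phi$ is constant on $O_i$, add a rational point of $O_i$ strictly below $\Gamma_i$; later points merely tie with it. If $\Phi$ is nonconstant, choose $z_0,z_1\in O_i\cap\Gamma_i$ with $\Phi(z_0)<\Phi(z_1)$. Add a rational point $z\in O_i$ near $z_0$ and strictly below $\Gamma_i$. Then shrink $O_i$ to a disc about $z_1$ on which $\Phi>\Phi(z)$. In every case, an answer for the current action set remains correct after later additions.

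All points of the resulting model lie strictly below the lines. A policy that never exits therefore has negative gain. Any other policy exits with probability one. Its expected reward before exit is less than $1$, by telescoping $u$, so its bias at state 1 is below $-5$.

Form the larger model by adding the centres of the three discs. Its optimal gain is still zero, and $(u_1,u_2,u_3,0)$ is an upper potential with $\Lambda\le7$. The policy using the three centres has gain zero and bias $u-P^*u>-1$ on $\{1,2,3\}$. □

## 8. CONCLUSION

The finiteness of the action sets can be removed from multichain policy iteration, with a number of iterations that depends only on the number of states and the accuracy. This holds for the gain without further input. It holds for the bias, and for each higher order, once an optimal policy of the preceding order and an upper potential are given. The guarantee is approximate because an optimal policy need not exist. The cost of finding the upper potential is not counted, and by Theorem 4(b) it cannot be bounded in terms of the number of states.

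We do not know whether the term $M^2\log M$ is necessary, or whether the centroids can be replaced by biases of policies without losing the bound.
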